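# On isolating separable effects through a finite intermediate confounder: a sharp generic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Lin argued that a separable indirect effect (SIE) cannot capture the natural indirect effect (NIE) when the exposure affects a mediator-outcome confounder, because the exposure components are then not isolated at the individual level. This article determines how far that conclusion extends. We consider a randomized binary exposure, a confounder with $J$ levels, a mediator with $K$ levels, and an outcome with $R$ levels. We assume positivity and a single-world model in which both components may act on the confounder. If $J<KR$, almost no observed law is compatible with isolation, and we give a lower bound on how often isolation is violated. If $J\ge KR$, a nonempty open set of laws is compatible with isolation, under which the SIE equals the NIE. When $J=KR$ and an observable rank condition holds, isolation identifies the NIE from two-arm data by a new formula that needs no restriction on interactions. When $J>KR$, the NIE is unidentified at almost every compatible law. If independent errors are also assumed, the compatible laws have measure zero for every $J$, and we characterize them exactly.

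# 1. INTRODUCTION

The natural indirect effect (NIE) [1, 2] measures how much of an exposure's effect is transmitted by a mediator. The separable indirect effect (SIE) [3, 4] gives it an experimental counterpart. Suppose the exposure has one component that affects the outcome only through the mediator, and another that does not affect the mediator. If this *isolation* holds for every individual, the effect of the first component equals the NIE. It then satisfies the null criteria of Miles [5].

An intermediate confounder, that is, a mediator-outcome confounder affected by the exposure, is the standard obstacle to identifying the NIE [6]. Chen and Lin [7, Section 3.2] argued that it also violates isolation, so that separable effects cannot even target the indirect effect. They identified the NIE instead under an assumption of no exposure-mediator interaction. However, each decomposition they examined assigns the whole effect on the confounder to a single component.

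Decompositions in which both components affect the confounder have been studied without isolation. Robins, Richardson, and Shpitser [4] noted that the separable effects are then not identified. Stensrud et al. [8], whose isolation conditions are graphical, classify this case as having no isolation. The closest work is that of Levis and Bonvini [9], who derived sharp bounds on separable effects in this setting and found that they can be quite uninformative. For the NIE itself, independent errors yield bounds [9, 10]. They yield point identification when combined with a known dependence between the confounder's counterfactuals [3], a monotone binary confounder, or no confounder-mediator interaction [11].

This study addresses two questions: (a) When can the effect on the confounder be shared between the components so that isolation holds for every individual? (b) When does isolation then identify the NIE? For finite variables, the generic answers depend on whether the confounder has fewer levels than the mediator-outcome pair, the same number, or more. To our knowledge, the threshold and the identification formula at the threshold are both new. Section 2 introduces the model, and Section 3 states the lower bound, the matching construction, and the identification results. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Supplementary Material that follows the references.

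# 2. SEPARABLE EFFECTS WHEN BOTH COMPONENTS MAY AFFECT THE INTERMEDIATE CONFOUNDER

## 2.1 Notations and causal model

Let $A\in\{0,1\}$ be a randomized exposure. The intermediate confounder $L$, mediator $M$, and real-valued outcome $Y$ have finite supports $\Omega_L,\Omega_M,\Omega_Y$ of sizes $J,K,R\ge2$. If there are baseline confounders, all statements apply within one stratum. The observed law $P=(r,p,g)$ consists of

$$r_a(l)=P(L=l\mid A=a),\qquad p_a(m\mid l)=P(M=m\mid A=a,L=l),$$

$$g_a(y\mid l,m)=P(Y=y\mid A=a,L=l,M=m).$$

We assume that all these probabilities are positive, and write $\mu_a(l,m)=\sum_y y\,g_a(y\mid l,m)$. The observed laws form a product of open simplices. "Open" refers to this space, and "almost every" to its Lebesgue measure. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product.

The exposure has components $A_Y$ and $A_M$, both equal to $A$ in the observed data. In arm $(a,b)$ of a future four-arm trial, they are set to $A_Y=a$ and $A_M=b$. Both may affect $L$, which takes values in $\Omega_L$ in every arm. The parents of $M$ are $A_M$ and $L$, and the parents of $Y$ are $A_Y$, $L$, and $M$. The counterfactuals are therefore $L(a,b)$, $M(b,l)$, and $Y(a,l,m)$. As in [4, 9], we adopt the single-world model known as the finest fully randomized causally interpretable structured tree graph (FFRCISTG).

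**Assumption 1. (FFRCISTG)** For each $(a,b,l,m)$, the three variables $L(a,b)$, $M(b,l)$, and $Y(a,l,m)$ are mutually independent.

A *decomposition of $P$* is a joint law of these counterfactuals that satisfies Assumption 1 and reproduces the data:

$$L(a,a)\sim r_a,\qquad M(b,l)\sim p_b(\cdot\mid l),\qquad Y(a,l,m)\sim g_a(\cdot\mid l,m).$$

Let $q_{ab}$ be the law of $L(a,b)$. Then $q_{aa}=r_a$, whereas $q_{10}$ and $q_{01}$ are unobserved. The outcome in arm $(a,b)$ is $Y_S(a,b)=Y\big(a,L(a,b),M(b,L(a,b))\big)$. By Assumption 1,

$$\mathrm{SIE}\equiv E\{Y_S(1,1)-Y_S(1,0)\}=E(Y\mid A=1)-\langle q_{10},h\rangle,\tag{1}$$

where $h(l)=\sum_m p_0(m\mid l)\mu_1(l,m)$. The decompositions in Figures 6(a) and 6(b) of [7] have $q_{10}=r_0$ and $q_{10}=r_1$, respectively.

## 2.2 Review of isolation and its mediational interpretation

Assumptions 6 and 7 of [7] involve no intervention on $L$. In the present notation they read as follows.

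**Assumption 2. (Individual-Level Isolation)** With probability one, for all $a,b,m$,

$$M(b,L(0,b))=M(b,L(1,b)),\qquad Y(a,L(a,0),m)=Y(a,L(a,1),m).$$

Thus $A_Y$ may change an individual's confounder, provided that this particular change does not alter that individual's mediator. The same applies to $A_M$ and the outcome at a fixed mediator value. We call such a decomposition *isolated*, and let $\mathcal S$ be the set of observed laws that have one.

The two common values in Assumption 2 are the usual counterfactuals $M(b)$ and $Y(a,m)$. Hence $Y_S(a,b)=Y(a,M(b))$, and

$$\mathrm{SIE}=E\{Y(1,M(1))-Y(1,M(0))\}=\mathrm{NIE}.\tag{2}$$

This is the argument of [4] and [7, Theorem 1]. In particular, the SIE of an isolated decomposition satisfies the mediation null criterion: it vanishes if no individual has both an exposure-mediator effect and a mediator-outcome effect.

Equating distributions in Assumption 2 and applying Assumption 1 gives the *balance equations*

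$$\sum_l\{q_{0b}(l)-q_{1b}(l)\}\,p_b(m\mid l)=0,\qquad \sum_l\{q_{a0}(l)-q_{a1}(l)\}\,g_a(y\mid l,m)=0,\tag{3}$$

for all $a,b,m,y$. They express isolation at the population level and can be checked in a four-arm trial that allows interventions on $M$.

For $a\ne b$, define a matrix $B_{ab}$, with columns indexed by $l$, and a vector $c_{ab}$ as follows.

| Rows of $B_{ab}$ | Number of rows | Entries of $c_{ab}$ |
|---|---|---|
| the constant vector $\mathbf 1$ | $1$ | $1$ |
| $p_b(m\mid\cdot)$, omitting one value of $m$ | $K-1$ | $\langle r_b,p_b(m\mid\cdot)\rangle$ |
| $g_a(y\mid\cdot,m)$ for every $m$, omitting one value of $y$ | $K(R-1)$ | $\langle r_a,g_a(y\mid\cdot,m)\rangle$ |

Both are functions of $P$, and $B_{ab}$ has $KR$ rows. The balance equations are equivalent to

$$B_{10}q_{10}=c_{10},\qquad B_{01}q_{01}=c_{01}.\tag{4}$$

When $J\ge KR$, we call $P$ *regular* if both matrices have rank $KR$. Regularity depends only on $(p,g)$. It holds on an open set of full measure, because the rows after the first vary freely over an open set.

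# 3. THE THRESHOLD FOR ISOLATION AND IDENTIFICATION

## 3.1 A lower bound on violations of isolation

For any decomposition, define the violation probabilities

$$\varepsilon_M=P\{M(0,L(1,0))\ne M(0,L(0,0))\},$$

$$\varepsilon_Y=\max_m P\{Y(1,L(1,0),m)\ne Y(1,L(1,1),m)\}.$$

Both are zero under Assumption 2. Write $\operatorname{osc}(\alpha)=\max\alpha-\min\alpha$.

> **Theorem 1.** *(a) Suppose a function $f$ on $\Omega_L$ has the two representations*
> $$f(l)=\sum_m\alpha(m)p_0(m\mid l)=\sum_{m,y}\beta_m(y)g_1(y\mid l,m).$$
> *Then every decomposition of $P$ satisfies*
> $$\varepsilon_M\operatorname{osc}(\alpha)+\varepsilon_Y\sum_m\operatorname{osc}(\beta_m)\ \ge\ \big|E\{f(L)\mid A=1\}-E\{f(L)\mid A=0\}\big|.$$
> *(b) If $J<KR$, then for almost every $P$ there is such an $f$ with a positive right-hand side, and the balance equations have no solution. In particular, $\mathcal S$ has measure zero.*

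The proof is in Supplementary Material A. The function $f$ is a feature of the confounder that both the mediator and the outcome detect. In arm $(1,0)$, the mediator requires its mean to stay at the unexposed value, whereas the outcome requires the exposed value. When $J<KR$, a dimension count shows that a nonconstant shared feature generically exists.

## 3.2 Can the lower bound be extended to more levels?

Theorem 1 proves the conclusion of [7] for almost every law with $J<KR$, over a larger class of decompositions than was considered there. The range of $J$ cannot be enlarged.

> **Theorem 2.** *Suppose $J\ge KR$.*
>
> *(a) Every regular law with $r_0=r_1$ is an interior point of $\mathcal S$.*
>
> *(b) Every law in $\mathcal S$ is a limit of interior points of $\mathcal S$.*

Part (a) allows almost any mechanisms for $M$ and $Y$, with arbitrarily strong confounding and interactions. Every sufficiently small shift of the distribution of $L$ between the arms is then compatible with isolation. Part (b) shows that the interior is not confined to small shifts. For example, splitting the levels of the model at the end of Section 3.4 into $J$ labels gives laws in $\mathcal S$ with large effects of $A$ on $L$.

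For almost every $P$, neither $r_0$ nor $r_1$ solves $B_{10}q=c_{10}$. Thus both components affect $L$ in every isolated decomposition of almost every law in this interior.

The proof is in Supplementary Materials B and C. Solving (4) is only the first step, since Assumption 2 must hold for each individual and Assumption 1 for every intervention. We show that the balance equations are the only equality constraints on such a construction. The argument uses signed measures, in the spirit of the representation of no-signalling models by signed hidden-variable laws [12].

## 3.3 Identification of the natural indirect effect

> **Theorem 3.** *(a) If $J=KR$ and $P\in\mathcal S$ is regular, every isolated decomposition of $P$ satisfies Formula 1.*
>
> *(b) If $J>KR$, then for almost every $P\in\mathcal S$, the values of the NIE over the isolated decompositions of $P$ contain an interval of positive length.*

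**Formula 1.**

$$\mathrm{NIE}=\mathrm{SIE}\overset{id.}{=}E(Y\mid A=1)-h^{\top}B_{10}^{-1}c_{10}.$$

Part (a) follows from (1), (2), and (4). Theorem 2 shows that its hypotheses can be met on a nonempty open set of laws. By comparison, the no-interaction assumption of [7] makes the controlled direct effect constant in $m$, which confines $P$ to a set of measure zero. For a regular law with $J=KR$, Assumption 1 and balance already identify the SIE by Formula 1. Assumption 2 supplies its interpretation as the NIE. Part (b) is proved in Supplementary Material D.

## 3.4 Isolation under independent errors

The nonparametric structural equation model with independent errors (NPSEM-IE) strengthens Assumption 1.

**Assumption 3. (Independent Errors)** The three families $\{L(a,b)\}$, $\{M(b,l)\}$, and $\{Y(a,l,m)\}$ are mutually independent.

Write $S_b(l)=p_b(\cdot\mid l)$ and $T_a(l)=\{g_a(\cdot\mid l,m)\}_m$. Call a pair $(l_0,l_1)$ *admissible* if, for each $(a,b)\in\{(1,0),(0,1)\}$, some level $l$ satisfies $S_b(l)=S_b(l_b)$ and $T_a(l)=T_a(l_a)$. Let $\Gamma$ be the simple bipartite graph whose edges are the pairs $(S_0(l),T_1(l))$.

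> **Theorem 4.** *(a) A law $P$ has an isolated decomposition satisfying Assumption 3 if and only if $r_0$ and $r_1$ have a coupling $\pi$ concentrated on admissible pairs. The possible values of the NIE are then exactly*
> $$E(Y\mid A=1)-\sum_{l_0,l_1,m}\pi(l_0,l_1)\,p_0(m\mid l_0)\,\mu_1(l_1,m),$$
> *as $\pi$ ranges over these couplings.*
>
> *(b) If such a coupling exists and $\Gamma$ has no cycle, the NIE is identified.*
>
> *(c) For every $J,K,R$, the laws with such a coupling have measure zero.*

The proof is in Supplementary Material E. The expression in (a) is that of [9, 10]. Isolation adds the restriction on the support of $\pi$.

For example, let $L\in\{-1,0,1\}$ indicate a low, normal, or high value. Suppose the mediator's mechanism depends on $L$ only through whether it is low, and the outcome's only through whether it is high, with both dependences present in both arms. Every pair except $(-1,1)$ and $(1,-1)$ is admissible. By Hall's condition, a coupling exists exactly when

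$$r_0(-1)+r_1(1)\le1\quad\text{and}\quad r_1(-1)+r_0(1)\le1.$$

Here $A_M$ moves individuals between low and normal, and $A_Y$ moves them between normal and high. The graph $\Gamma$ is a path, and the NIE is identified by (1) with

$$q_{10}=\big(r_0(-1),\ 1-r_0(-1)-r_1(1),\ r_1(1)\big).$$

Thus the exceptional set in Theorem 1(b) contains laws with an actual intermediate confounder.

# 4. EXAMPLES AND PRACTICAL ANALYSIS

In the first two examples, $K=R=2$ and $L=(u,v)\in\{-1,1\}^2$. We describe a law on $\Omega_L$ by its moments $(Eu,Ev,Euv)=(x_1,x_2,x_3)$. Its probabilities are $(1+x_1u+x_2v+x_3uv)/4$.

## 4.1 Formula 1 can differ in sign from the existing formulas

Let $M,Y\in\{0,1\}$, let $r_a$ have moments $(a\eta,-a\eta,-1/2)$, and set

$$p_a(1\mid l)=\frac12+\frac u4,\qquad \mu_a(l,m)=\frac12+\frac v8+\frac12\Big(m-\frac12\Big)\Big(uv+\frac14\Big).$$

The rows of each $B_{ab}$ span the functions $1,u,v,uv$, so the law is regular. By Theorem 2(a), it is interior to $\mathcal S$ for all sufficiently small $\eta>0$. Equation (4) gives $q_{10}$ the moments $(0,-\eta,-1/2)$, and $h=1/2+v/4+u/32$. The resulting values are:

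| Measure | Value |
|---|---|
| NIE and SIE under isolation (Formula 1) | $\eta/32$ |
| Interventional indirect effect [13] | $-\eta/32$ |
| Formula 5 of [7], for either mediator value | $-3\eta/32$ |
| SIE formula for Figure 6(a) of [7] | $-7\eta/32$ |
| SIE formula for Figure 6(b) of [7] | $0$ |

## 4.2 Balance is not sufficient for individual-level isolation

Let $M,Y\in\{-1,1\}$, and let $r_0$ and $r_1$ have moments $(0.1,0,0.8)$ and $(-0.1,0,-0.8)$. Set $E(M\mid A=a,L=l)=0.9u$ and

$$\mu_a(l,1)=0.9v,\qquad \mu_0(l,-1)=\frac{uv}{10},\qquad \mu_1(l,-1)=\frac{uv-8u}{10}.$$

This law is regular. The unique solutions $q_{10}$ and $q_{01}$ of (4) have moments $(0.1,0,0.8)$ and $(-0.1,0,0.8)$, so both are positive probability vectors.

Under Assumptions 1 and 2, $E_{ab}\equiv E\{M(b)Y(a,1)\}=0.81\langle q_{ab},uv\rangle$. Therefore

$$E_{00}+E_{01}+E_{10}-E_{11}=2.592.$$

This is impossible, because $\{M(0)+M(1)\}Y(0,1)+\{M(0)-M(1)\}Y(1,1)\le2$ for every individual. This is the Clauser-Horne-Shimony-Holt inequality [14]; see [15] for the link between Bell inequalities and counterfactual models. By continuity, the contradiction persists on an open set. There, given Assumption 1, two-arm data refute individual-level isolation although population-level isolation is possible.

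## 4.3 Use in practice

An analyst can first check whether (4) has nonnegative solutions. If it does not, no decomposition is isolated. If it does, minimizing and maximizing (1) over those solutions bounds the NIE under Assumptions 1 and 2.

In the prenatal care example of [7, 13], smoking, preeclampsia, and preterm birth are binary, so $J=2<KR=4$. Let $\delta_M$ be the total variation distance between $p_0(\cdot\mid0)$ and $p_0(\cdot\mid1)$. Let $\delta_Y$ be the largest such distance between $g_1(\cdot\mid0,m)$ and $g_1(\cdot\mid1,m)$ over $m$. If both are positive, apply Theorem 1(a) to $f(l)=l$, taking $\alpha$ and one $\beta_m$ to be shifted and rescaled indicators and the other $\beta_m$ to be zero. This gives

$$\frac{\varepsilon_M}{\delta_M}+\frac{\varepsilon_Y}{\delta_Y}\ge|r_1(1)-r_0(1)|.$$

If prenatal care also changes the prevalence of smoking, no decomposition in this model is isolated, which supports the conclusion of [7] for that example.

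# 5. DISCUSSION

For finite variables, the claim that an intermediate confounder prevents isolation is correct for almost every law when $J<KR$, and for almost every law under independent errors. Under the FFRCISTG it fails on an open set as soon as $J\ge KR$. On that set, the NIE is generically identified when $J=KR$ and generically unidentified when $J>KR$.

These results have several limitations. First, Theorem 2 constructs counterfactual laws and does not assert that corresponding physical components exist. In these laws, paths such as $A_Y\to L\to M$ are present in the graph but inactive for each individual, so the faithfulness assumed in [8] fails. By Theorem 4(c), they generically require dependence across worlds. Second, Assumption 2 can be refuted, but it cannot in general be verified. Third, the unobserved arms are assumed to produce no new values of $L$. Finally, the threshold cannot be reached merely by recoding. Splitting a level artificially duplicates a column of $B_{ab}$, and merging levels may violate Assumption 1. Estimation near singular matrices and the treatment of continuous variables remain open.

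## REFERENCES

1. Robins JM, Greenland S. Identifiability and exchangeability for direct and indirect effects. Epidemiology. 1992;3(2):143-55.
2. Pearl J. Direct and indirect effects. Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence; 2001.
3. Robins JM, Richardson TS. Alternative graphical causal models and the identification of direct effects. In: Causality and Psychopathology. Oxford University Press; 2010. p. 103-58.
4. Robins JM, Richardson TS, Shpitser I. An interventionist approach to mediation analysis. In: Probabilistic and Causal Inference: The Works of Judea Pearl. ACM; 2022. p. 713-64.
5. Miles CH. On the causal interpretation of randomised interventional indirect effects. J R Stat Soc Series B. 2023;85(4):1154-72.
6. Avin C, Shpitser I, Pearl J. Identifiability of path-specific effects. Proceedings of the Nineteenth International Joint Conference on Artificial Intelligence; 2005.
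7. Chen YL, Lin SH. On relation between separable indirect effect, natural indirect effect, and interventional indirect effect. arXiv preprint; July 2025.
8. Stensrud MJ, Hernán MA, Tchetgen Tchetgen EJ, Robins JM, Didelez V, Young JG. A generalized theory of separable effects in competing event settings. Lifetime Data Anal. 2021;27:588-631.
9. Levis AW, Bonvini M. Sharp mediation analysis with recanting witnesses. arXiv:2612.15458; 2026.
10. Miles CH, Kanki P, Meloni S, Tchetgen Tchetgen EJ. On partial identification of the natural indirect effect. Journal of Causal Inference. 2017;5(2).
11. Tchetgen Tchetgen EJ, VanderWeele TJ. Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. Epidemiology. 2014;25(2):282-91.
12. Abramsky S, Brandenburger A. The sheaf-theoretic structure of non-locality and contextuality. New J Phys. 2011;13:113036.
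13. VanderWeele TJ, Vansteelandt S, Robins JM. Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. Epidemiology. 2014;25(2):300-6.
14. Clauser JF, Horne MA, Shimony A, Holt RA. Proposed experiment to test local hidden-variable theories. Phys Rev Lett. 1969;23(15):880-4.
15. Robins JM, VanderWeele TJ, Gill RD. A proof of Bell's inequality in quantum mechanics using causal interactions. Scand J Stat. 2015;42(2):329-35.
16. Bochnak J, Coste M, Roy MF. Real Algebraic Geometry. Springer; 1998.

# SUPPLEMENTARY MATERIAL

We use the following standard facts [16, Chapter 2]. Projections, complements, and interiors of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, and hence has measure zero.

## A. Proof of Theorem 1

(a) By Assumption 1 and the two representations of $f$,

$$\langle q_{10}-r_0,f\rangle=E\big[\alpha\{M(0,L(1,0))\}-\alpha\{M(0,L(0,0))\}\big],$$

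$$\langle r_1-q_{10},f\rangle=\sum_mE\big[\beta_m\{Y(1,L(1,1),m)\}-\beta_m\{Y(1,L(1,0),m)\}\big].$$

These have absolute values at most $\varepsilon_M\operatorname{osc}(\alpha)$ and $\varepsilon_Y\sum_m\operatorname{osc}(\beta_m)$, respectively. Their sum is $\langle r_1-r_0,f\rangle$.

(b) Let $U\subseteq\mathbb R^J$ be the span of the vectors $p_0(m\mid\cdot)$, and let $V$ be the span of the vectors $g_1(y\mid\cdot,m)$. The functions in (a) are the elements of $U\cap V$. For almost every $(p,g)$,

$$\dim U=\min(J,K),\qquad \dim V=\min\{J,1+K(R-1)\}.$$

Both dimensions are at least two. If either equals $J$, then $U\cap V$ is the other space. Otherwise $\dim(U\cap V)\ge KR+1-J\ge2$. In both cases $U\cap V$ contains a nonconstant $f$. For this $f$, the pairs $(r_0,r_1)$ with $\langle r_1-r_0,f\rangle=0$ have measure zero.

The set of laws with $r_1-r_0\perp U\cap V$ is semialgebraic, so it is measurable, and it has measure zero by Fubini's theorem. Finally, balance gives $q_{10}-r_0\perp U$ and $q_{10}-r_1\perp V$, which imply $r_1-r_0\perp U\cap V$. ∎

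## B. Constructing isolated decompositions

A *response type* assigns values to all the variables $L(a,b)$, $M(b,l)$, and $Y(a,l,m)$. Let $\mathcal T$ be the finite set of types that satisfy the equalities in Assumption 2.

The four values $L(a,b)$ are unrestricted in $\mathcal T$. Once they are fixed, Assumption 2 only ties together the variables $M(b,l)$ with $l\in\{L(0,b),L(1,b)\}$, for each $b$, and the variables $Y(a,l,m)$ with $l\in\{L(a,0),L(a,1)\}$, for each $(a,m)$. Counting each tied pair once, the remaining variables range over a full product set. We call them the *free coordinates*.

A *specification* $\theta=(q_{00},q_{01},q_{10},q_{11},p,g)$ is a list of probability vectors. It is *balanced* if it satisfies (3). Let $\tau(\theta)$ be the collection of product laws

$$q_{ab}\otimes p_b(\cdot\mid l)\otimes g_a(\cdot\mid l,m),$$

indexed by $(a,b,l,m)$. Let $\Lambda$ be the linear map that sends a signed measure on $\mathcal T$ to its marginals on the triples $(L(a,b),M(b,l),Y(a,l,m))$. A probability measure $\nu$ on $\mathcal T$ *realizes* $\theta$ if $\Lambda\nu=\tau(\theta)$. The isolated decompositions of $P$ are exactly the realizations of specifications that extend $P$. In particular, $\mathcal S$ is semialgebraic.

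> **Lemma B.1.** *If $\theta^*$ has a realization with full support on $\mathcal T$, then so does every balanced specification sufficiently close to $\theta^*$.*

*Proof.* It suffices to show that $\tau(\theta)$ lies in the range of $\Lambda$ whenever $\theta$ is balanced. Indeed, let $\nu^*$ be the given realization, and let $\Lambda^-$ be a linear right inverse of $\Lambda$ on its range. Then

$$\nu=\nu^*+\Lambda^-\{\tau(\theta)-\tau(\theta^*)\}$$

has the required marginals, and hence total mass one. It is strictly positive when $\theta$ is close to $\theta^*$.

We show that $\tau(\theta)$ is annihilated by every linear functional that annihilates the range. Such a functional is a family of functions $F_{ablm}$ satisfying

$$\sum_{a,b,l,m}F_{ablm}\{L(a,b),M(b,l),Y(a,l,m)\}=0\quad\text{on }\mathcal T.\tag{5}$$

We must prove that their expectations under $\tau(\theta)$ sum to zero. Write each one as

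$$F(j,k,y)=F^0(j)+F^M(j,k)+F^Y(j,y)+F^{MY}(j,k,y),$$

where $F^M$ and $F^{MY}$ sum to zero over $k\in\Omega_M$, and $F^Y$ and $F^{MY}$ sum to zero over $y\in\Omega_Y$.

Fix the four values $L(a,b)$. The analysis-of-variance expansion of a function on a product set is unique. Hence the following parts of (5) vanish separately: the constant part, the main effect of each free coordinate, and the interaction of each pair of free coordinates.

*The terms $F^{MY}$.* Set all four values $L(a,b)$ equal to $j$. No distinct variables are then tied, and the pair $(M(b,l),Y(a,l,m))$ occurs in only one summand. Therefore $F^{MY}_{ablm}(j,\cdot,\cdot)=0$ for all indices and all $j$.

*The terms $F^M$.* Fix $b$ and define the vectors in $\mathbb R^K$

$$x_l(j)=\sum_mF^M_{0blm}(j,\cdot),\qquad z_l(j)=\sum_mF^M_{1blm}(j,\cdot).$$

Taking $L(0,b)=L(1,b)=j$ gives $z_l(j)=-x_l(j)$ for all $l$ and $j$.

Now take $L(0,b)=j$ and $L(1,b)=j'\ne j$. For $l\notin\{j,j'\}$, the main effect of $M(b,l)$ gives $x_l(j)=x_l(j')$. Hence there are vectors $s_l,w_l$ such that

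$$x_l(j)=s_l+I(j=l)\,w_l.$$

When $J=2$, this representation is automatic. The main effect of the tied coordinate gives

$$0=x_j(j)-x_j(j')+x_{j'}(j)-x_{j'}(j')=w_j-w_{j'}.$$

Thus all the $w_l$ equal one vector $w$. The terms $F^M$ with this value of $b$ therefore have total expectation

$$\sum_{l,j}\{q_{0b}(j)-q_{1b}(j)\}\langle x_l(j),p_b(\cdot\mid l)\rangle=\sum_l\{q_{0b}(l)-q_{1b}(l)\}\langle w,p_b(\cdot\mid l)\rangle=0.$$

The vectors $s_l$ drop out because $q_{0b}-q_{1b}$ sums to zero, and the last equality is the first balance equation.

*The terms $F^Y$.* Fix $(a,m)$. Repeat the preceding argument with $x_l(j)=F^Y_{a0lm}(j,\cdot)$, $z_l(j)=F^Y_{a1lm}(j,\cdot)$, and the pair $L(a,0),L(a,1)$. The total expectation is $\sum_l\{q_{a0}(l)-q_{a1}(l)\}\langle w,g_a(\cdot\mid l,m)\rangle$ for some $w\in\mathbb R^R$. It is zero by the second balance equation.

*The terms $F^0$.* Their sum is zero for every choice of the four values $L(a,b)$. Integrating against the product of the four laws $q_{ab}$ shows that their total expectation is zero. ∎

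For $0<t<1$, let $\theta^t$ be obtained from $\theta$ by mixing each of its probability vectors with the uniform vector, with weight $t$ on the latter. Define $P^t$ in the same way.

> **Lemma B.2.** *If $\theta$ has a realization, then $\theta^t$ has a realization with full support.*

*Proof.* Draw a type from the given realization. Independently for each of the three families $\{L(a,b)\}$, $\{M(b,l)\}$, and $\{Y(a,l,m)\}$, with probability $t$ overwrite all its members by one common uniform draw.

The mediator equalities in Assumption 2 hold trivially if the first or second family is overwritten, and are inherited otherwise. The outcome equalities are preserved in the same way. The three members of each triple are modified independently, so the triples have the laws $\tau(\theta^t)$.

Let $\nu_0$ make the four values $L(a,b)$ independent and uniform and, given them, make the free coordinates independent and uniform. It has full support on $\mathcal T$, and every triple is uniform under it. Every triple is also uniform conditionally on the event, of probability $t^3$, that all three families are overwritten. Drawing from $\nu_0$ on that event preserves all the triple laws and gives full support. ∎

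## C. Proof of Theorem 2

*Step 1. A regular law with a full-support isolated decomposition is interior to $\mathcal S$.* The vectors $q_{10}$ and $q_{01}$ of that decomposition are strictly positive. For a nearby law $\tilde P$ and $a\ne b$, put

$$\tilde q_{ab}=q_{ab}+\tilde B_{ab}^{\top}(\tilde B_{ab}\tilde B_{ab}^{\top})^{-1}(\tilde c_{ab}-\tilde B_{ab}q_{ab}).$$

This solves (4) for $\tilde P$, so it sums to one. It tends to $q_{ab}$ as $\tilde P\to P$, so it is eventually positive. Lemma B.1 gives $\tilde P\in\mathcal S$ for all $\tilde P$ close enough to $P$.

*Step 2. Part (a).* By positivity, for small $t$ we can write $P=(P')^t$, where $P'$ is a positive law with $r'_0=r'_1$. The law $P'$ has an isolated decomposition: take all four variables $L(a,b)$ equal, and take the three families independent. Lemma B.2 and Step 1 complete the proof.

*Step 3. Part (b).* Since $P^t\to P$ as $t\to0$, Lemma B.2 lets us assume that $P$ has a full-support isolated decomposition, with specification $\theta$. If $r_0=r_1$, perturb $(p,g)$ to be regular and apply part (a).

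Suppose $r_0\ne r_1$. By Lemma B.1 and Step 1, it suffices to find balanced specifications arbitrarily close to $\theta$ whose observed laws are regular. Keep $r_0$ and $r_1$ fixed. The two systems in (4) then involve the disjoint sets of parameters $(q_{10},p_0,g_1)$ and $(q_{01},p_1,g_0)$. We treat the first, and the second is symmetric.

Put $d=q_{10}-r_0$ and $e=q_{10}-r_1$. Balance says that the vectors $p_0(m\mid\cdot)$ lie in $d^\perp$ and the vectors $g_1(y\mid\cdot,m)$ lie in $e^\perp$.

If $d$ and $e$ are nonzero and parallel, move $q_{10}$ slightly off the line through $r_0$ and $r_1$, which is possible because $J\ge4$. Then project the vectors $p_0(m\mid\cdot)$ orthogonally onto the new $d^\perp$, and the vectors $g_1(y\mid\cdot,m)$ onto the new $e^\perp$. Both projections fix $\mathbf 1$, so conditional probabilities still sum to one. The changes can be made arbitrarily small because the original $d$ and $e$ are nonzero. We may therefore assume that $d$ and $e$ are linearly independent, or that one of them is zero.

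In either case $d^\perp+e^\perp=\mathbb R^J$. Choose a basis of $d^\perp\cap e^\perp$ that contains $\mathbf 1$. It extends to a basis of $\mathbb R^J$ by adding at most one vector from $d^\perp$ and at most one from $e^\perp$. Use the former as a mediator row and the latter as an outcome row. Fill the remaining rows with distinct basis vectors from the intersection, with $\mathbf 1$ as the first row. There are enough vectors because $J\ge KR$. The resulting matrix has rank $KR$, with its $K-1$ mediator rows in $d^\perp$ and its $K(R-1)$ outcome rows in $e^\perp$.

Consequently, some maximal minor of $B_{10}$ is a nonzero polynomial on the linear space $(d^\perp)^{K-1}\times(e^\perp)^{K(R-1)}$, and so is nonzero on a dense subset. An arbitrarily small perturbation of the actual rows within this space gives full rank. With the omitted rows determined by normalization, it preserves both positivity and balance. ∎

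## D. Proof of Theorem 3(b)

Append $h$ to $B_{10}$ as an extra row. Column $l$ of the resulting matrix is $\Phi(\xi_l)=(1,\xi_l,H(\xi_l))^\top$. Here $\xi_l$ lists the $KR-1$ retained probabilities among $p_0(m\mid l)$ and $g_1(y\mid l,m)$, and $H$ is the polynomial expressing $h(l)$ in terms of them.

Let $y^*$ be the omitted outcome value. For retained values $m$ and $y$, the monomial $p_0(m\mid l)g_1(y\mid l,m)$ has coefficient $y-y^*\ne0$ in $H$. Thus $H$ is not affine, and the $KR+1$ coordinates of $\Phi$ are linearly independent polynomials. The values of $\Phi$ on any nonempty open set therefore span $\mathbb R^{KR+1}$. The $\xi_l$ vary independently and $J\ge KR+1$, so the enlarged matrix has rank $KR+1$ for some law. The corresponding minor is a nonzero polynomial, so this holds for almost every law.

The set $\mathcal S\setminus\operatorname{int}\mathcal S$ is semialgebraic with empty interior, so it has measure zero. It therefore suffices to consider an interior point $P$ of $\mathcal S$ at which the enlarged matrix has rank $KR+1$.

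For small $t$, we have $P=(P')^t$ with $P'$ close to $P$, and hence $P'\in\mathcal S$. By Lemma B.2, $P$ has an isolated decomposition with full support. Choose $w$ with $B_{10}w=0$ and $\langle h,w\rangle=1$. Replacing $q_{10}$ by $q_{10}+sw$ preserves $P$ and balance, and gives a positive probability vector for small $|s|$. By Lemma B.1, the new specification has a realization for all sufficiently small $|s|$. By (1) and (2), its NIE differs from the original value by $-s$. ∎

## E. Proof of Theorem 4

(a) Suppose Assumptions 2 and 3 hold and $P\{L(0,b)=j,L(1,b)=j'\}>0$. On this event $M(b,j)=M(b,j')$. The event is independent of the mediator family, so the equality holds almost surely, and $S_b(j)=S_b(j')$. Likewise, $T_a(L(a,0))=T_a(L(a,1))$ almost surely. Hence $(L(0,0),L(1,1))$ is almost surely admissible, with $L(1,0)$ and $L(0,1)$ as the required levels. Moreover,

$$h(L(1,0))=\sum_mp_0(m\mid L(0,0))\,\mu_1(L(1,1),m).$$

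Equations (1) and (2) now give the stated value, with $\pi$ the law of $(L(0,0),L(1,1))$.

Conversely, draw this pair from a coupling concentrated on admissible pairs, and choose $L(1,0)$ and $L(0,1)$ as in the definition of admissibility. Fix an ordering of $\Omega_M$. Generate every $M(b,l)$ by applying the quantile function of $p_b(\cdot\mid l)$ to one common uniform variable, independent of the confounder family. Generate every $Y(a,l,m)$ in the same way from a second independent uniform variable. Assumption 3 holds. Equal conditional laws produce equal counterfactuals, so Assumption 2 also holds.

(b) The pair $(S_0(L(1,0)),T_1(L(1,0)))$ is distributed on the edges of $\Gamma$. Its marginals are the law of $S_0(L)$ under $r_0$ and the law of $T_1(L)$ under $r_1$. On a forest, these determine the edge masses by the classical argument for transportation problems: an edge at a leaf carries that leaf's mass, which can be subtracted before deleting the edge and repeating. Since $h(l)$ is a function of $(S_0(l),T_1(l))$, the quantity $\langle q_{10},h\rangle$ is determined by $P$.

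(c) For almost every $P$, the maps $S_0$ and $T_1$ are injective. Only the pairs $(l,l)$ are then admissible. A coupling on these pairs requires $r_0=r_1$, which is a condition of measure zero. ∎
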